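\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\IG}{\mathfrak I}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm i}
\newcommand{\fa}{\mathbf a}
\newcommand{\fc}{\mathbf c}
\newcommand{\fe}{\mathbf e}
\newcommand{\fo}{\mathbf o}
\newcommand{\fu}{\mathbf u}
\newcommand{\fv}{\mathbf v}
\newcommand{\fx}{\mathbf x}
\newcommand{\fF}{\mathbf F}
\newcommand{\fV}{\mathbf V}
\newcommand{\sd}{\mathsf d}
\newcommand{\idx}[1]{[\![#1]\!]}

\begin{document}
\title{Identification for Inverse Gaussian Channels\\ with Indistinguishable Molecules}
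\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the deterministic identification capacity of the inverse Gaussian (IG) timing channel when molecules of the same type cannot be told apart. The transmitter releases $n$ molecules, $m$ of each of $K$ types, under a peak time constraint $T$ that lies between a positive constant and a constant multiple of $m$. Let $\lambda$ be the IG shape parameter and $s=2\sqrt{\pi\lambda m/T}/\ln n$. For all fixed positive error bounds with sum below one, the optimal codebook size satisfies $\ln M_n^*\sim\Phi(s)\,n\ln n$, where $\Phi(s)=1/2-s/3$ for $s\le1$ and $\Phi(s)=1/(6s^2)$ for $s\ge1$. For individually labeled molecules, where Salariseddigh and Deppe obtained the bounds $1/4$ and $3/2$, this gives capacity $1/2$. For fixed $T$, that capacity is retained if and only if $K\ln^2n/n\to\infty$, while a single type gives $\ln M_n^*\sim T\ln^3n/(24\pi\lambda)$.
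\end{abstract}

\section{Introduction}

A receiver in Shannon's transmission problem \cite{Shannon} has to name the message that was sent. In the identification problem of Ahlswede and Dueck \cite{AD}, it only has to confirm or reject one candidate message, which the transmitter does not know. This weaker task admits larger codebooks. With deterministic encoders and continuous inputs, the number of messages typically grows as $2^{(n\log n)R}$ in the codeword length $n$, and the largest achievable $R$ is called the identification capacity.

The value of this capacity has recently been found for several memoryless channels. Colomer, Deppe, Boche and Winter \cite{Dim} bounded it between one quarter and one half of a Minkowski dimension when the output alphabet is finite. For the Gaussian channel, galaxy codes \cite{Galaxy} reached the rate $3/8$, and the multi-layer projective codes of \cite{Gauss} reached the capacity $1/2$. Gaussian noise with memory is treated in \cite{HB}. By \cite{Bern}, the rate $1/2$ is achievable on every memoryless channel whose output laws contain a nontrivial continuous curve.

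The inverse Gaussian (IG) channel \cite{SEA} describes molecular communication (MC) in a flowing medium. Information is carried by release times, and each molecule is delayed by the first-passage time of a Brownian motion with positive drift. Salariseddigh and Deppe \cite[Th.~1]{SD} proved that, under a peak time constraint, its identification capacity lies between $1/4$ and $3/2$. Their model attaches a detectable identifier to every molecule, which makes the channel memoryless. In that model the lower bound can be raised to $1/2$ by \cite{Bern}, and a routine adaptation of the packing converse of \cite{Dim} matches it. However, the model needs $n$ different labels for a codeword of length $n$. Unlabeled arrivals, and the inter-symbol interference (ISI) that they cause, are left open in \cite{SD}.

Without labels the channel is no longer memoryless, and the results above do not apply. Transmission with identical molecules has been studied by Rose and Mian \cite{RM}, among others. For finite alphabets, the loss of order is modeled by the noisy permutation channel \cite{Makur,TP}, whose identification problem was treated by Sarkar and Dey \cite{SarkarDey}. We are not aware of an earlier identification result for timing channels with unlabeled molecules.

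In this paper the $n$ molecules are divided equally among $K$ types, and the receiver detects the type of an arrival but nothing else about its origin. We find the logarithm of the optimal codebook size up to a factor $1+o(1)$ over the whole range from $K=n$ to $K=1$, for peak times satisfying \eqref{Eq.Assume} below. The capacity formula contains the sharp form of \cite[Th.~1]{SD} as its endpoint $K=n$, and it shows exactly how far the labeling assumption can be relaxed before the capacity drops. The new content is this dependence on $K$ and $T$; we claim no novelty for the value $1/2$ at $K=n$.

Several tools are borrowed. The decoder follows the multi-layer projection principle of \cite{Galaxy,Gauss}. We implement it by expurgation, using Behrend's device of keeping points on a common sphere \cite{Behrend}. The perturbation estimate in Appendix~\ref{App.Stat} is that of Duffin and Eachus \cite{DE}. Comparing sums of independent variables through power sums in a convolution algebra goes back to \cite{LeCam,Roos,DP}, and related orthogonal expansions for permuted samples appear in \cite{HN}. Letting some samples serve as noise that hides the others is the blanket idea of the shuffle model of privacy \cite{Blanket,Clones}. Our converse combines these tools with the exact high-frequency decay of the IG law.

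\subsection{Notations}
Logarithms written $\ln$ are natural, $\ii=\sqrt{-1}$, and $\idx{M}\triangleq\{1,\dots,M\}$. Bold letters are vectors, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. For laws $P,Q$ with densities $p,q$, put $\|P-Q\|_1=\int|p-q|$ and $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The Hellinger distance $H$ is a metric, and
\begin{equation}\label{Eq.Hell}
H^2(P,Q)\le\|P-Q\|_1\le2H(P,Q).
\end{equation}
Both $H^2$ and the $L^1$ distance are jointly convex, are subadditive over products, and do not increase under Markov kernels.

\subsection{Organization}
Section~\ref{Sec.Model} defines the channel and the codes. Section~\ref{Sec.Res} contains the capacity theorem with its achievability and converse proofs, and Section~\ref{Sec.Concl} discusses the result. The lemmas are proved in the appendices.

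\section{Problem Setup, Model, and Preliminaries}\label{Sec.Model}

\subsection{Propagation Delay}
Fix $\mu,\lambda>0$. The delay $Z\sim\mathrm{IG}(\mu,\lambda)$ of a molecule has the density
\[
f(z)=\sqrt{\frac{\lambda}{2\pi z^3}}\exp\Big(-\frac{\lambda(z-\mu)^2}{2\mu^2z}\Big)\quad(z>0),\qquad f(z)=0\quad(z\le0).
\]
A molecule released at time $u$ has the arrival density $f_u(y)\triangleq f(y-u)$. We need three properties of $f$.

\begin{lemma}[Properties of the IG Density]\label{Lem.IG}\leavevmode
\begin{enumerate}
\item[(a)] For $\beta<\lambda/(2\mu^2)$ and $\omega\in\R$, the transform $\varphi_\beta(\omega)\triangleq\E[e^{(\beta+\ii\omega)Z}]$ satisfies
\[
|\varphi_0(\omega)|\ge e^{-\sqrt{\lambda|\omega|}},\qquad|\varphi_\beta(\omega)|\le e^{\lambda/\mu}e^{-\sqrt{\lambda|\omega|}}.
\]
\item[(b)] With $b\triangleq9/(8\lambda)+\lambda/(2\mu^2)$, we have $f_u\ge e^{-b(v-u)}f_v$ whenever $u\le v$.
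\item[(c)] The Fisher information $I\triangleq\int_0^\infty f'^2/f$ is finite, and $H(f_u,f_v)\le\frac12\sqrt I\,|u-v|$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{App.IG}.\end{proof}

\subsection{Molecule Types and Observation Model}
The transmitter has $m$ molecules of each of $K$ types, and $n=Km$. An input is an array $\fx=(x_{k,t})\in[0,T]^{K\times m}$ of release times. The arrival times are
\[
Y_{k,t}=x_{k,t}+Z_{k,t},\qquad k\in\idx K,\ t\in\idx m,
\]
with independent delays $Z_{k,t}\sim\mathrm{IG}(\mu,\lambda)$. For each type $k$, the receiver observes only the \emph{unordered multiset} $\{Y_{k,1},\dots,Y_{k,m}\}$. We write $W_{\fx}$ for the joint law of these $K$ multisets.

The parameters $K$, $m$ and $T$ may depend on $n$, which tends to infinity through the values for which they are specified. We denote such a channel family by $\IG$. Throughout, we assume that there are constants $T_0,T_1>0$ with
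\begin{equation}\label{Eq.Assume}
T_0\le T\le T_1m.
\end{equation}
This covers every fixed peak time, as well as release windows that grow in proportion to $m$. The channel of \cite{SD} is the case $m=1$ with $T=T_{\max}$ fixed.

\subsection{Identification Coding}
\begin{definition}[Identification Code]
An $(n,M_n,e_1,e_2)$-code consists of codewords $\fc_i\in[0,T]^{K\times m}$ and measurable decoding regions $\mathbb D_i$, $i\in\idx{M_n}$, such that for all $i\ne j$,
\[
P_{e,1}(i)\triangleq1-W_{\fc_i}(\mathbb D_i)\le e_1,\qquad P_{e,2}(i,j)\triangleq W_{\fc_i}(\mathbb D_j)\le e_2.
\]
Its rate is $R_n\triangleq\ln M_n/(n\ln n)$. The largest possible $M_n$ is denoted by $M_n^*(e_1,e_2)$.
\end{definition}

\begin{definition}[Identification Capacity]
A rate $R\ge0$ is achievable if, for all $e_1,e_2\in(0,1)$, there are $(n,M_n,e_1,e_2)$-codes with $\liminf_nR_n\ge R$. The capacity $\mathbb C_{\rm I}(\IG)$ is the supremum of the achievable rates.
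\end{definition}

\section{Identification Capacity of the IG Channel}\label{Sec.Res}

\subsection{Main Results}
Put $L\triangleq\frac12\ln n$, and define the \emph{crowding parameter} $s$ and the function $\Phi$ by
\[
s=s_n\triangleq\frac1L\sqrt{\frac{\pi\lambda m}{T}},\qquad
\Phi(s)\triangleq\begin{cases}\dfrac12-\dfrac s3,&0\le s\le1,\\[2mm]\dfrac1{6s^2},&s\ge1,\end{cases}
\]
with $\Phi(\infty)\triangleq0$. We abbreviate
\begin{equation}\label{Eq.Ups}
\Upsilon_n\triangleq\Phi(s)\,n\ln n=\begin{cases}nL\,(1-2s/3),&s\le1,\\ KTL^3/(3\pi\lambda),&s\ge1.\end{cases}
\end{equation}

\begin{theorem}\label{Th.Main}
Let $\IG$ satisfy \eqref{Eq.Assume}, and fix $e_1,e_2>0$ with $e_1+e_2<1$. Then, as $n\to\infty$,
\begin{equation}\label{Eq.Main}
\ln M_n^*(e_1,e_2)=(1+o(1))\,\Phi(s_n)\,n\ln n.
\end{equation}
In particular, $\mathbb C_{\rm I}(\IG)=\Phi(\limsup_ns_n)$.
\end{theorem}
\begin{proof}
Propositions~\ref{Prop.Ach} and~\ref{Prop.Conv} below give \eqref{Eq.Main}. Hence $\mathbb C_{\rm I}(\IG)=\liminf_n\Phi(s_n)$. This equals $\Phi(\limsup_ns_n)$ because $\Phi$ is continuous and decreasing on $[0,\infty]$.
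\end{proof}

The error in \eqref{Eq.Main} is multiplicative, so the theorem also gives the scale and the leading constant when the capacity is zero. Substituting into the formula yields the following cases.

\begin{corollary}\label{Cor}\leavevmode
\begin{enumerate}
\item[(a)] For fixed $T$, the capacity is $1/2$ if and only if $m=o(\ln^2n)$, and it is positive if and only if $m=O(\ln^2n)$.
\item[(b)] For a single type and $T=nT_{\rm s}$ with $T_{\rm s}>0$ fixed, the capacity is $1/2$.
\item[(c)] For a single type, fixed $T$, and $e_1,e_2$ as in Theorem~\ref{Th.Main}, $\ln M_n^*(e_1,e_2)\sim T\ln^3n/(24\pi\lambda)$.
\end{enumerate}
\end{corollary}

\begin{proposition}[Achievability]\label{Prop.Ach}
Under \eqref{Eq.Assume}, there are codes with $\ln M_n\ge(1-o(1))\Upsilon_n$ whose maximal error probabilities of both types tend to zero.
\end{proposition}

\begin{proposition}[Converse]\label{Prop.Conv}
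Under \eqref{Eq.Assume}, for fixed $e_1,e_2>0$ with $e_1+e_2<1$, we have $\ln M_n^*(e_1,e_2)\le(1+o(1))\Upsilon_n$.
\end{proposition}

The propositions are proved in Subsections~\ref{Sub.Ach} and~\ref{Sub.Conv}. In both, $n$ is sufficiently large.

\subsection{Achievability (Lower Bound)}\label{Sub.Ach}
The receiver computes Fourier sums of the arrival times, which do not depend on their order. We pack spheres in the set of possible means of these sums. We then expurgate the packing so that each message can be verified by a few projections.

\textbf{Codebook Construction.} Let
\[
q\triangleq\min\Big\{m,\Big\lfloor\frac{TL^2}{\pi\lambda}\Big\rfloor\Big\},\qquad h\triangleq\Big\lfloor\frac mq\Big\rfloor,\qquad\tau\triangleq\frac Tq,\qquad\nu\triangleq Kq.
\]
These definitions and \eqref{Eq.Assume} give
\begin{equation}\label{Eq.Par}
\nu\to\infty,\qquad n/2\le h\nu\le n,\qquad\pi\lambda/L^2\le\tau\le\max\{T_1,2\pi\lambda/L^2\}.
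\end{equation}
Consider one type. Put $u_t^0=(t-\frac12)\tau$ and $\mathbb U=\prod_{t=1}^q[u_t^0-\tau/8,\,u_t^0+\tau/8]$. Given $\fu\in\mathbb U$, release $h$ molecules at each time $u_t$. The remaining $m-hq<q$ molecules are released at the fixed times $u_1^0,\dots,u_{m-hq}^0$.

Define
\[
\xi_p\triangleq\frac{2\pi}T\Big(p-\frac{q+1}2\Big),\qquad\fe(y)\triangleq q^{-1/2}\big(e^{\ii\xi_py}\big)_{p=1}^q,\qquad\fF(y)\triangleq\int_0^y\fe(w)\,dw.
\]
These vectors lie in $\mathbb V\triangleq\{\fv\in\mathbb C^q:v_{q+1-p}=\overline{v_p}\ \text{for all }p\}$. With the inner product of $\mathbb C^q$, this is a real Euclidean space of dimension $q$. From the arrivals $Y_1,\dots,Y_m$ of the type, the receiver forms
\begin{equation}\label{Eq.Stat}
\big(4h\,\E[Z^2]\big)^{-1/2}\sum_{t=1}^m\fF(Y_t)\in\mathbb V.
\end{equation}

\begin{lemma}[Variance and Mean Set of the Statistic]\label{Lem.Stat}
For every $\fu\in\mathbb U$, the statistic \eqref{Eq.Stat} has variance at most one in every unit direction. As $\fu$ ranges over $\mathbb U$, its mean ranges over a compact set $\mathbb K\subset\mathbb V$ with
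\[
\operatorname{diam}\mathbb K\le C\tau\sqrt{hq},\qquad\Vol(\mathbb K)\ge\Big(c\,\tau\sqrt h\;e^{-\frac23\sqrt{\pi\lambda/\tau}}\Big)^q,
\]
where $c,C$ depend only on $\mu,\lambda,T_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{App.Stat}.\end{proof}

Let $\fV\in\mathbb V^K\cong\R^\nu$ collect the statistics of all types, each type having its own vector $\fu$. The types are independent, so $\Var\langle\fv,\fV\rangle\le\|\fv\|^2$ for all $\fv$. Every point of $\mathbb K^K$ is the mean of $\fV$ for some input. Choose a maximal set $\mathbb A\subset\mathbb K^K$ with pairwise distances at least $L$. By \eqref{Eq.Par}, its diameter is $O(\sqrt n)$.

\begin{lemma}[Layered Expurgation]\label{Lem.Exp}
Let $d>0$, let $J\ge1$ be an integer, and let $\mathbb A\subset\R^\nu$ be a finite set whose pairwise distances lie in $[d,\,d\,2^{2^J-1})$. There are a subset $\mathbb A'$ with $|\mathbb A'|\ge7^{-\nu J}2^{-2^{J+2}}|\mathbb A|$ and vectors $\fv_l(\fa)$ of norm at most one, for $\fa\in\mathbb A'$ and $l\in\idx J$, such that
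\[
\max_{l\in\idx J}\langle\fv_l(\fa),\fa-\fa'\rangle\ge d/8\qquad\text{for all distinct }\fa,\fa'\in\mathbb A'.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{App.Exp}.\end{proof}

Apply the lemma with $d=L$ and $J=\lceil\log_2\log_2n\rceil$, and write $\mathbb A'=\{\fa_1,\dots,\fa_{M_n}\}$.

\textbf{Rate Analysis.} By maximality, the balls of radius $L$ around the points of $\mathbb A$ cover $\mathbb K^K$. Each has volume at most $(2\pi eL^2/\nu)^{\nu/2}$. Lemma~\ref{Lem.Stat} and \eqref{Eq.Par} therefore give
\[
\ln|\mathbb A|\ge\nu\Big(\ln\frac{c\,\tau\sqrt{h\nu}}{L}-\frac23\sqrt{\frac{\pi\lambda}\tau}\Big)\ge\nu\Big(L-\frac23\sqrt{\frac{\pi\lambda}\tau}-O(\ln L)\Big).
\]
Expurgation lowers the logarithm by at most $\nu J\ln7+8\ln n=o(\nu L)$. Thus
\[
\ln M_n\ge\nu\Big(L-\frac23\sqrt{\pi\lambda/\tau}-o(L)\Big).
\]
If $s\le1$, then $q=m$, $\nu=n$ and $\sqrt{\pi\lambda/\tau}=sL$. If $s>1$, then $\nu=(1-o(1))KTL^2/(\pi\lambda)$ and $\sqrt{\pi\lambda/\tau}\le L$. In both cases, \eqref{Eq.Ups} yields $\ln M_n\ge(1-o(1))\Upsilon_n$.

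\textbf{Encoding.} The codeword $\fc_i$ is an input of the above form under which $\E[\fV]=\fa_i$.

\textbf{Decoding.} Message $j$ is accepted on the region
\[
\mathbb D_j\triangleq\big\{|\langle\fv_l(\fa_j),\fV-\fa_j\rangle|\le L/16\ \text{ for all }l\in\idx J\big\}.
\]

\textbf{Type I Error.} Chebyshev's inequality and the union bound give $P_{e,1}(i)\le256J/L^2$. This tends to zero because $J=O(\ln L)$.

\textbf{Type II Error.} For $i\ne j$, choose $l$ with $\langle\fv_l(\fa_j),\fa_j-\fa_i\rangle\ge L/8$. On $\mathbb D_j$ we then have $\langle\fv_l(\fa_j),\fV-\fa_i\rangle\ge L/16$. Hence $P_{e,2}(i,j)\le256/L^2$, which proves Proposition~\ref{Prop.Ach}.\hfill$\square$

\subsection{Upper Bound (Converse Proof)}\label{Sub.Conv}
Evaluating two output laws on $\mathbb D_i$ and using \eqref{Eq.Hell} shows that every code satisfies
\begin{equation}\label{Eq.Sep}
H(W_{\fc_i},W_{\fc_j})\ge1-e_1-e_2\qquad(i\ne j).
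\end{equation}
It therefore suffices to partition the inputs into few classes of smaller Hellinger diameter. We fix $\varepsilon\in(0,1/4)$ and prove
\begin{equation}\label{Eq.Goal}
\ln M_n\le\big(1+O(\varepsilon^{1/4})+o(1)\big)\Upsilon_n.
\end{equation}
In this subsection, the constants in terms of the form $O(\varepsilon^\alpha)$ are absolute, while all other constants may depend on $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ in \eqref{Eq.Goal} proves the proposition.

The main step compares inputs on a short time interval through their Fourier coefficients. For $\ell>0$ put
\[
\ell'\triangleq(1+\varepsilon)\ell,\qquad\omega_k\triangleq2\pi k/\ell',\qquad\kappa\triangleq(1-\varepsilon)\sqrt\lambda,
\]
and, for $\fx,\fx'\in[0,\ell]^r$,
\[
\sd(\fx,\fx')\triangleq\sup_{k\in\mathbb Z}\;e^{-\kappa\sqrt{|\omega_k|}}\,\Big|\sum_{t=1}^r\big(e^{\ii\omega_kx_t}-e^{\ii\omega_kx_t'}\big)\Big|.
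\]
Let $P_{\fx}$ be the law of the arrival multiset of $r$ molecules of one type released at the times $\fx$. Let $P_{\fx}^{(N)}$ be the corresponding law when $N$ further molecules of that type are released at time $-\ell$.

\begin{lemma}[Continuity of the Unordered Output]\label{Lem.Cont}
There is $\ell_0=\ell_0(\varepsilon,\mu,\lambda)>0$ such that, for each $\ell\in(0,\ell_0]$, some constant $C_*=C_*(\varepsilon,\ell,\mu,\lambda)$ has the following property. Let $r\ge1$, $\fx,\fx'\in[0,\ell]^r$ and $B\ge C_*\sd(\fx,\fx')$ with $B>0$.
\begin{enumerate}
\item[(a)] If $B\le1$, then $\|P_{\fx}-P_{\fx'}\|_1\le B$.
\item[(b)] For every integer $N\ge B^2$, we have $H^2\big(P_{\fx}^{(N)},P_{\fx'}^{(N)}\big)\le B^2/N+2e^{-N/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{App.Cont}.\end{proof}

The constant $C_*$ does not depend on $r$. Part (b) is quadratic in $B$, which is what leads to the sharp constant, but it needs earlier molecules as cover. We will find these molecules inside the codeword itself. The next lemma counts the classes on one interval.

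\begin{lemma}[Partition of One Interval]\label{Lem.Part}
Let $r\ge1$ and $\Lambda\ge2$. The cube $[0,\ell]^r$ can be partitioned into $\mathcal N$ sets of $\sd$-diameter at most $re^{-\Lambda}$, where
\begin{equation}\label{Eq.PartA}
\ln\mathcal N\le\frac{\ell'\Lambda^3}{3\pi\kappa^2}+O(\Lambda^2).
\end{equation}
For every $\Omega\in[0,\Lambda^2/\kappa^2]$, there is also such a partition with
\begin{equation}\label{Eq.PartB}
\ln\mathcal N\le r\big(\Lambda-\kappa\sqrt\Omega+O(\ln\Lambda)\big)+\frac{\ell'\kappa\,\Omega^{3/2}}{3\pi}+O(\Lambda^2).
\end{equation}
The implied constants depend only on $\varepsilon,\ell,\lambda$.
\end{lemma}
\begin{proof}See Appendix~\ref{App.Part}.\end{proof}

\textbf{Low Crowding.} Let $\delta=(1-e_1-e_2)/\sqrt I$, and cut $[0,T]$ into $\lceil T\sqrt n/\delta\rceil$ intervals of length at most $\delta/\sqrt n$. Classify an input by the number of molecules of each type in each interval. After a permutation within each type, two inputs of one class differ by at most $\delta/\sqrt n$ in every coordinate. By Lemma~\ref{Lem.IG}(c), their output laws are at Hellinger distance at most $(1-e_1-e_2)/2$. So each class contains at most one codeword.

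By \eqref{Eq.Assume}, the number of pairs of a type and an interval is $\Gamma_0=O(n^{3/2})$. Hence
\[
\ln M_n\le\ln\binom{\Gamma_0+n}{n}\le n\ln\frac{e(\Gamma_0+n)}n\le nL+O(n).
\]
This proves \eqref{Eq.Goal} when $s\le\varepsilon^{1/4}$. From now on let $s\ge\varepsilon^{1/4}$. Then \eqref{Eq.Ups} gives
\begin{equation}\label{Eq.Xi}
\Xi\triangleq\frac{KTL^3}{\pi\lambda}=\frac{nL}{s^2}\le3\varepsilon^{-1/2}\,\Upsilon_n.
\end{equation}

\textbf{Cells, Leaders, and Followers.} Let $S=\lceil\varepsilon^{-2}\rceil$. Fix $\ell\le\ell_0$, independent of $n$, with $S\ell\le\min\{T_0,(\ln2)/b\}$. For each type, cover $[0,T]$ by $\lceil T/\ell\rceil$ consecutive disjoint intervals of length $\ell$, called \emph{cells}. The total number $\Gamma=K\lceil T/\ell\rceil$ of cells satisfies
\begin{equation}\label{Eq.Gamma}
\Gamma\ell'\le(1+\varepsilon)^2KT.
\end{equation}
Group the cells of each type into \emph{blocks} of $S$ consecutive cells, the last block possibly being shorter. Since $T/\ell\ge S$, there are at most $2\Gamma/S$ blocks.

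Fix an input. A cell in which $r$ molecules are released is \emph{light} if $r\le L^{3/2}$. Otherwise it is \emph{heavy}, and its \emph{level} is $\lfloor\ln r/(\varepsilon\ln n)\rfloor$. The heavy cells that share a block, a level, and the parity of their position form a \emph{family}. The earliest cell of a family is its \emph{leader}, and the others are \emph{followers}. These roles depend only on the cell counts. A block contains at most $2(1+1/\varepsilon)\le4/\varepsilon$ families, so there are at most $8\varepsilon\Gamma$ leaders.

Regard the sorted release times in a cell as a point of $[0,\ell]^r$. The class of an input is specified by the following data:
\begin{enumerate}
\item the number of molecules in every cell;
\item for each light cell, the interval containing each release time in a fixed grid of mesh $n^{-2}$;
\item for each leader, its set in the partition \eqref{Eq.PartA} with $e^{-\Lambda}=n^{-2}$, that is, $\Lambda=4L$;
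\item for each follower, its set in a partition with $e^{-\Lambda}=n^{-1/2-\varepsilon}$, that is, $\Lambda=(1+2\varepsilon)L$. Here we use \eqref{Eq.PartA} if $s\ge1$, and \eqref{Eq.PartB} with $\Omega=\pi m/T$ if $s<1$.
\end{enumerate}
The last choice is admissible, because $\kappa\sqrt\Omega=(1-\varepsilon)sL\le\Lambda$.

\textbf{Number of Classes.} Items 1 and 2, together with all the $O(\Lambda^2)$ terms, contribute $O(\Gamma L^{5/2})=o(\Xi)$ to the logarithm of the number of classes. By \eqref{Eq.Gamma}, the remaining contribution of item 3 is at most
\[
8\varepsilon\Gamma\,\frac{\ell'(4L)^3}{3\pi\kappa^2}=O(\varepsilon)\,\Xi.
\]
If $s\ge1$, that of item 4 is at most
\[
\frac{\Gamma\ell'(1+2\varepsilon)^3L^3}{3\pi\kappa^2}\le(1+O(\varepsilon))\Upsilon_n.
\]
If $s<1$, we use that the followers contain at most $n$ molecules and that $KT\Omega/\pi=n$. Item 4 then contributes at most
\[
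n\big((1+2\varepsilon)L-(1-\varepsilon)sL+O(\ln L)\big)+(1+\varepsilon)^2\,\frac{nsL}3\le\big(1+O(\varepsilon)+o(1)\big)\Upsilon_n.
\]
By \eqref{Eq.Xi}, the total is at most $(1+O(\varepsilon^{1/2})+o(1))\Upsilon_n$.

\textbf{Diameter of a Class.} Let $\fx,\fx'$ belong to one class. Let $\fx''$ agree with $\fx'$ on light cells and leaders, and with $\fx$ on followers. The arrivals originating in different cells are independent, and the channel output is a function of them. Lemma~\ref{Lem.IG}(c) for the light cells and Lemma~\ref{Lem.Cont}(a) with $B=C_*rn^{-2}$ for the leaders give
\begin{equation}\label{Eq.Step1}
H^2(W_{\fx},W_{\fx''})\le\|W_{\fx}-W_{\fx''}\|_1\le(\sqrt I+C_*)/n.
\end{equation}

Next consider the multiset of all arrivals originating in one family. We pass from $\fx''$ to $\fx'$ by changing one follower at a time. Suppose that the current follower contains $r$ molecules, and shift time so that it occupies $[0,\ell]$. Since the leader is heavy and has the same level, it contains
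\[
N_0\ge\max\{L^{3/2},\,rn^{-\varepsilon}\}
\]
molecules. Since it has the same block and parity, their release times $u$ lie in $[-S\ell,-\ell]$. Thus $f_u\ge\frac12f_{-\ell}$ by Lemma~\ref{Lem.IG}(b).

We may therefore generate the arrival of each leader molecule by tossing a fair coin, drawing from $f_{-\ell}$ on heads and from $2f_u-f_{-\ell}$ on tails. By Hoeffding's inequality, there are at least $N=\lceil N_0/4\rceil$ heads, except with probability at most $e^{-N_0/8}$. Condition on such an outcome of the coins. The follower, together with the first $N$ molecules showing heads, is then in the setting of Lemma~\ref{Lem.Cont}(b). All other arrivals of the family are independent of these, and their law is the same before and after the change. With $B=C_*rn^{-1/2-\varepsilon}$ we have
\[
B^2/N\le4C_*^2\,r\,n^{-1-\varepsilon}\le1.
\]
By joint convexity and $H^2\le2$, the change moves the law of the family's multiset by a squared Hellinger distance of at most
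\[
4C_*^2\,r\,n^{-1-\varepsilon}+4e^{-L^{3/2}/8}.
\]
A family has at most $S$ followers. By the triangle and Cauchy--Schwarz inequalities, its total squared distance is at most $S$ times the sum of these bounds. Summing over the independent families gives
\begin{equation}\label{Eq.Step2}
H^2(W_{\fx''},W_{\fx'})\le4S\big(C_*^2\,n^{-\varepsilon}+n\,e^{-L^{3/2}/8}\big)\longrightarrow0.
\end{equation}
By \eqref{Eq.Step1} and \eqref{Eq.Step2}, the Hellinger diameters of the classes tend to zero uniformly. By \eqref{Eq.Sep}, each class contains at most one codeword. This proves \eqref{Eq.Goal}, and with it Proposition~\ref{Prop.Conv}.\hfill$\square$

\section{Conclusions, Discussions and Research Outlook}\label{Sec.Concl}
Under \eqref{Eq.Assume}, we have determined the first-order growth of deterministic identification codes for the IG channel with any number of equally used molecule types. The converse holds for all error bounds with $e_1+e_2<1$.

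\begin{itemize}
\item \textbf{Spectral Interpretation.} The two cases of \eqref{Eq.Ups} combine into
\[
\Upsilon_n=\frac{KT}\pi\int_0^{\pi m/T}\max\Big\{\frac12\ln n-\sqrt{\lambda\omega},\,0\Big\}\,d\omega.
\]
The $m$ release times of a type control the frequencies up to $\pi m/T$. Each degree of freedom is worth $\frac12\ln n$ nats, less the attenuation $\sqrt{\lambda\omega}$ caused by diffusion. The case $s=1$ is the point at which the highest of these frequencies becomes useless. The mean delay $\mu$ does not appear.

\item \textbf{Inter-Symbol Interference.} In Corollary~\ref{Cor}(b) we have $q=n$ and $h=1$, so the code releases one molecule in the middle quarter of each slot of length $T_{\rm s}$. The slotted channel with identical molecules therefore has capacity $1/2$ for every fixed $T_{\rm s}>0$, although arrivals overtake one another.
\end{itemize}

\subsection{Open Problems}
We have not determined the lower-order terms in \eqref{Eq.Main}. The expurgation in Lemma~\ref{Lem.Exp} gives no efficient encoder. Finally, our proofs use positive drift, and they do not cover the L\'evy delays of pure diffusion.

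\appendices

\section{Proof of Lemma~\ref{Lem.IG}; Properties of the IG Density}\label{App.IG}
(a) The IG moment generating function \cite[Ch.~2]{CF}, continued analytically, gives
\[
\varphi_\beta(\omega)=\exp\Big(\lambda/\mu-\sqrt{A-2\ii\lambda\omega}\Big),\qquad A=\lambda^2/\mu^2-2\lambda\beta>0.
\]
The real part of the root is $\big((\sqrt{A^2+4\lambda^2\omega^2}+A)/2\big)^{1/2}$. It lies between $\sqrt{\lambda|\omega|}$ and $\sqrt A+\sqrt{\lambda|\omega|}$. Both bounds follow, since $\sqrt A=\lambda/\mu$ for $\beta=0$.

(b) For $z>0$,
\[
(\ln f)'(z)=\frac\lambda{2z^2}-\frac3{2z}-\frac\lambda{2\mu^2}\ge-b.
\]
Hence $f(z+w)\ge e^{-bw}f(z)$ for $w\ge0$. For $z\le0$ this inequality is trivial.

(c) The density vanishes at zero faster than every power of $z$. So $f\cdot((\ln f)')^2$ is integrable, and $\sqrt f$ is continuously differentiable on $\R$. Its derivative has $L^2$ norm $\sqrt I/2$, and Minkowski's integral inequality gives the claim.\hfill$\square$

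\section{Proof of Lemma~\ref{Lem.Stat}; Variance and Mean Set of the Statistic}\label{App.Stat}
Let $\mathsf M(\fu)$ be the matrix with columns $\fe(u_1),\dots,\fe(u_q)$, and let $\mathsf X=\diag(\xi_p)$. Then $\|\mathsf X\|\le\pi/\tau$. Up to phases, $\mathsf M(\fu^0)$ is the discrete Fourier matrix. It is therefore unitary and maps $\R^q$ isometrically onto $\mathbb V$. Expanding the exponentials gives, for $\fu\in\mathbb U$,
\begin{equation}\label{Eq.Pert}
\|\mathsf M(\fu)-\mathsf M(\fu^0)\|=\Big\|\sum_{k\ge1}\frac{(\ii\mathsf X)^k\,\mathsf M(\fu^0)\diag(\fu-\fu^0)^k}{k!}\Big\|\le e^{\pi/8}-1<\frac12.
\end{equation}

\emph{Variance.} Let $\fv\in\mathbb V$ be a unit vector. Adding $z$ to all times multiplies $\mathsf M$ by the unitary matrix $e^{\ii z\mathsf X}$. So, for all $z\in\R$,
\[
\sum_t\langle\fv,\fe(u_t+z)\rangle^2\le\frac94,\qquad\sum_t\langle\fv,\fe(u_t^0+z)\rangle^2=1.
\]
For a molecule released at time $x$,
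\[
\Var\langle\fv,\fF(x+Z)\rangle\le\E\big[\langle\fv,\fF(x+Z)-\fF(x)\rangle^2\big]\le\E\Big[Z^2\int_0^1\langle\fv,\fe(x+wZ)\rangle^2dw\Big].
\]
The sum of these bounds over the $m$ independent molecules is at most $(\frac94h+1)\E[Z^2]\le4h\,\E[Z^2]$, as required.

\emph{Mean set.} We have $\frac d{dx}\E[\fF(x+Z)]=\mathsf D\,\fe(x)$ with $\mathsf D=\diag(\varphi_0(\xi_p))$. Up to a vector that does not depend on $\fu$, the mean of \eqref{Eq.Stat} is thus
\[
\sqrt{\frac h{4\E[Z^2]}}\;\mathsf D\,\Psi(\fu),\qquad\Psi(\fu)\triangleq\sum_{t=1}^q\fF(u_t).
\]
The Jacobian of $\Psi:\mathbb U\to\mathbb V$ is $\mathsf M(\fu)$. Integrating it along segments and using \eqref{Eq.Pert} gives
\[
\tfrac12\|\fu-\fu'\|\le\|\Psi(\fu)-\Psi(\fu')\|\le\tfrac32\|\fu-\fu'\|.
\]
Since $\|\mathsf D\|\le1$, the diameter bound follows. Moreover, $\Psi$ is injective and its Jacobian determinant has modulus at least $2^{-q}$. Hence $\Vol(\Psi(\mathbb U))\ge(\tau/8)^q$.

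Because $\varphi_0(-\xi)=\overline{\varphi_0(\xi)}$, the matrix $\mathsf D$ preserves $\mathbb V$ and multiplies volumes there by $\prod_p|\varphi_0(\xi_p)|$. The $\xi_p$ are the midpoints of $q$ intervals of length $2\pi/T$ that tile $[-\pi/\tau,\pi/\tau]$. Subadditivity of the square root gives
\[
\frac1q\sum_{p=1}^q\sqrt{|\xi_p|}\le\frac\tau{2\pi}\int_{-\pi/\tau}^{\pi/\tau}\sqrt{|\xi|}\,d\xi+\sqrt{\frac\pi T}\le\frac23\sqrt{\frac\pi\tau}+\sqrt{\frac\pi{T_0}}.
\]
Lemma~\ref{Lem.IG}(a) now gives the volume bound.\hfill$\square$

\section{Proof of Lemma~\ref{Lem.Exp}; Layered Expurgation}\label{App.Exp}
Put $r_l=\frac d2\,2^{2^l}$ for $0\le l\le J$. Then $r_0=d$ and $r_{l-1}^2=dr_l/2$.

For each $l\in\idx J$, choose a maximal subset of $\mathbb A$ with pairwise distances at least $r_l$, and call its points centers. Assign to each $\fa\in\mathbb A$ a center $\fo_l(\fa)$ at distance less than $r_l$. By comparing volumes of balls of radius $r_l/2$, at most $7^\nu$ centers lie within distance $3r_l$ of a given center, itself included. So the centers can be colored greedily with $7^\nu$ colors in such a way that distinct centers within distance $3r_l$ have different colors.

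For every $l$, record the color of $\fo_l(\fa)$ and the integer $\lfloor2\|\fa-\fo_l(\fa)\|^2/r_{l-1}^2\rfloor$. This integer takes at most $2^{2^l+1}$ values, so there are at most $7^{\nu J}2^{2^{J+2}}$ possible records. Let $\mathbb A'$ consist of the points with the most frequent record, and set $\fv_l(\fa)=(\fa-\fo_l(\fa))/r_l$.

Given distinct $\fa,\fa'\in\mathbb A'$, choose $l$ with $r_{l-1}\le\|\fa-\fa'\|<r_l$. Their centers in layer $l$ have the same color and are within distance $3r_l$. They are therefore the same point $\fo$, and
\[
2\langle\fa-\fo,\fa-\fa'\rangle=\|\fa-\fa'\|^2+\|\fa-\fo\|^2-\|\fa'-\fo\|^2\ge r_{l-1}^2-\frac{r_{l-1}^2}2=\frac{dr_l}4.
\]
Dividing by $2r_l$ completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{Lem.Cont}; Continuity of the Unordered Output}\label{App.Cont}
The proof has four steps. We expand the arrival density in a Fourier series in the release time, and use this series to bound differences of power sums. We then express the output laws through those power sums, and finally estimate the resulting expansion.

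Put $g=f_{-\ell}$, $D_u=f_u-g$ and $\theta=1/100$. For a function $A$ on $\R^p$ that vanishes outside $(-\ell,\infty)^p$, let
\[
\|A\|_g^2\triangleq\int|A|^2/g^{\otimes p}.
\]
This Hilbert norm dominates $\|A\|_1$, is multiplicative on tensor products, and does not increase under symmetrization. We require from the start that $e^{-3b\ell_0}\ge15/16$.

\textbf{Step 1: Fourier expansion.} We use the standard cutoff construction of \cite[Sec.~1.3]{Hor}. Let $\chi_0$ be the indicator of $[-\varepsilon/4,1+\varepsilon/4]$ convolved with the uniform laws on $[-w_j,w_j]$, $j\ge1$. Here $w_j$ is proportional to $j^{-3/2}$ and $\sum_jw_j=\varepsilon/4$. Then $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[0,1]$, and is supported in $[-\varepsilon/2,1+\varepsilon/2]$.

Let $\chi(u)=\chi_0(u/\ell)$ and $\hat\chi(\zeta)=\int\chi(u)e^{\zeta u}du$. The transform of the uniform law on $[-w,w]$ has modulus at most $e^{|\operatorname{Re}\zeta|w}\min\{1,1/(|\zeta|w)\}$. For $\zeta=\beta+\ii\xi$, the minimum is at most $1/2$ for at least $c|\xi|^{2/3}-1$ of the widths $\ell w_j$. So, for fixed $\ell$ and real $\beta$,
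\begin{equation}\label{Eq.Chi}
|\hat\chi(\beta+\ii\xi)|\le Ce^{-c|\xi|^{2/3}}.
\end{equation}

Extend $\psi(u)=\chi(u)D_u$ from $[-\varepsilon\ell/2,\,\ell+\varepsilon\ell/2]$ with period $\ell'$. Its Fourier coefficients
\[
a_k=\frac1{\ell'}\int\chi(u)\,D_u\,e^{-\ii\omega_ku}\,du
\]
are functions of the arrival time $y$. We claim that, for a suitable $\ell_0$ and every $\ell\le\ell_0$,
\begin{equation}\label{Eq.Coef}
\sum_k\|a_k\|_g\le\theta/2,\qquad\|a_k\|_g\le Ce^{-\sqrt{\lambda|\omega_k|}},
\end{equation}
where $C$ may depend on $\ell$.

For $u\in[-\ell,2\ell]$, Lemma~\ref{Lem.IG}(b) gives $g\ge f_u/2$. Hence $\|\partial_uf_u\|_g\le\sqrt{2I}$ and $\|D_u\|_g\le3\ell\sqrt{2I}$. It follows that
\[
\|\partial_u\psi\|_g\le C_\varepsilon\triangleq\sqrt{2I}\,(1+3\|\chi_0'\|_\infty),
\]
a bound independent of $\ell$. Parseval's identity, applied for each $y$ and then integrated, yields $\sum_k\omega_k^2\|a_k\|_g^2\le C_\varepsilon^2$. Since $\sum_{k\ne0}\omega_k^{-2}=\ell'^2/12$, we get
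\[
\sum_k\|a_k\|_g\le3\ell\sqrt{2I}+C_\varepsilon\ell'/\sqrt{12}.
\]
This proves the first claim in \eqref{Eq.Coef} and fixes $\ell_0$.

For the second claim, write $\ell'a_k=h_k-\hat\chi(-\ii\omega_k)g$, where $h_k(y)=\int\chi(u)e^{-\ii\omega_ku}f(y-u)\,du$. The multiple of $g$ satisfies the required bound by \eqref{Eq.Chi}. The function $h_k$ vanishes for $y<-\ell/2$. On $y\ge-\ell/2$ we have $1/g(y)\le Ce^{2\beta y}$ with $\beta=\lambda/(3\mu^2)$, because $2\beta>\lambda/(2\mu^2)$. Also $\beta<\lambda/(2\mu^2)$, so Plancherel's theorem, Lemma~\ref{Lem.IG}(a) and \eqref{Eq.Chi} give
\begin{align*}
\|h_k\|_g^2&\le C\int\big|\hat\chi(\beta+\ii(\xi-\omega_k))\big|^2\,|\varphi_\beta(\xi)|^2\,d\xi\\
&\le Ce^{-2\sqrt{\lambda|\omega_k|}}\int e^{-2c|w|^{2/3}+2\sqrt{\lambda|w|}}\,dw.
\end{align*}
Here we used $\sqrt{|\xi|}\ge\sqrt{|\omega_k|}-\sqrt{|\xi-\omega_k|}$. The last integral is finite, which proves \eqref{Eq.Coef}. In particular,
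\begin{equation}\label{Eq.Four}
D_u=\sum_ka_ke^{\ii\omega_ku}\quad\text{and}\quad\|D_u\|_g\le\theta\qquad(0\le u\le\ell).
\end{equation}

\textbf{Step 2: Power sums.} For $\alpha>0$ let $\sigma_\alpha(\omega)=\exp\min\{\alpha|\omega|,\kappa\sqrt{|\omega|}\}$. The exponent is a concave increasing function of $|\omega|$ that vanishes at zero. It equals $\kappa\sqrt{|\omega|}$ for $|\omega|\ge\kappa^2/\alpha^2$. Consequently,
\[
\sigma_\alpha(\omega+\omega')\le\sigma_\alpha(\omega)\sigma_\alpha(\omega'),\qquad e^{\kappa\sqrt{|\omega|}}\le e^{\kappa^2/\alpha}\sigma_\alpha(\omega).
\]
Since $\kappa<\sqrt\lambda$, \eqref{Eq.Coef} and dominated convergence as $\alpha\to0$ allow us to fix $\alpha$ with $\sum_k\|a_k\|_g\,\sigma_\alpha(\omega_k)\le\theta$. Put $C_*=e^{\kappa^2/\alpha}$ and
\[
\Delta_p\triangleq\sum_{t=1}^r\big(D_{x_t'}^{\otimes p}-D_{x_t}^{\otimes p}\big),\qquad p\ge1.
\]
Inserting \eqref{Eq.Four} in each factor and using the definition of $\sd$ gives
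\begin{equation}\label{Eq.Delta}
\|\Delta_p\|_g\le\sd(\fx,\fx')\sum_{k_1,\dots,k_p}e^{\kappa\sqrt{|\omega_{k_1}+\dots+\omega_{k_p}|}}\prod_{j=1}^p\|a_{k_j}\|_g\le B\theta^p.
\end{equation}

\textbf{Step 3: Expansion of the output law.} Let $\mathcal B$ be the $\ell^1$-direct sum, over $p\ge0$, of the spaces of symmetric integrable functions on $\R^p$. With the symmetrized tensor product, $\mathcal B$ is a commutative Banach algebra, and its unit $1$ represents the empty multiset. A nonnegative element of norm one is the law of a random finite multiset. The product of two such laws is the law of the union of independent multisets. Thus $P_{\fx}^{(N)}=g^N\prod_tf_{x_t}$ and $P_{\fx}=P_{\fx}^{(0)}$.

By Lemma~\ref{Lem.IG}(b), $\frac34f_\ell\le\frac45f_u$ for $u\in[-\ell,\ell]$. Define
\[
\gamma\triangleq g-\tfrac34f_\ell\ge g/5,\qquad G\triangleq\tfrac34\cdot1+\gamma,\qquad\Pi_{\fx}\triangleq\prod_{t=1}^r(G+D_{x_t}).
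\]
Each factor $G+D_u=\frac34\cdot1+(f_u-\frac34f_\ell)$ is a probability law. It describes an arrival that is erased when it comes from the common component $\frac34f_\ell$. Padding a multiset to size $N+r$ with independent samples from $f_\ell$ turns $G^N\Pi_{\fx}$ into $P_{\fx}^{(N)}$, and this kernel does not depend on $\fx$. It therefore suffices to prove both parts of the lemma for the laws $G^N\Pi_{\fx}$ and $G^N\Pi_{\fx'}$, with $N=0$ in part (a).

Since $\|\gamma\|_1=1/4$, the element $G$ is invertible and $\|G^{-1}\|_1\le2$. Define $A_p$ by the formal identity
\[
\sum_{p\ge0}A_pz^p=\exp\Big(\sum_{p\ge1}\frac{(-1)^{p-1}}p\Delta_pz^p\Big).
\]
Then $A_0=1$. For $p\ge1$, $A_p$ is a linear combination of products of $p$ factors $D_u$. It is thus a symmetric function on $\R^p$ that integrates to zero in each variable. By \eqref{Eq.Delta}, $\|A_p\|_g$ is at most the coefficient of $z^p$ in $(1-\theta z)^{-B}$, that is,
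\begin{equation}\label{Eq.Ap}
\|A_p\|_1\le\|A_p\|_g\le\theta^p\,\frac{B(B+1)\cdots(B+p-1)}{p!}.
\end{equation}
As $\|D_uG^{-1}\|_1\le2\theta<1$ for $u\in[0,\ell]$, each $1+D_uG^{-1}$ is the exponential of its logarithmic series. Multiplying these identities gives the absolutely convergent expansion
\begin{equation}\label{Eq.Expand}
\Pi_{\fx'}=\Pi_{\fx}\sum_{p\ge0}A_pG^{-p}.
\end{equation}
For $B\le1$ we obtain $\|\Pi_{\fx'}-\Pi_{\fx}\|_1\le(1-2\theta)^{-B}-1\le B$. This proves (a).

\textbf{Step 4: Hellinger bound.} Let $Q=G^N\Pi_{\fx}$, $Q'=G^N\Pi_{\fx'}$ and $p_0=\lfloor N/2\rfloor$. By \eqref{Eq.Expand},
\begin{equation}\label{Eq.Split}
Q'=Q+\Pi_{\fx}\sum_{p=1}^{p_0}A_pG^{N-p}+\mathcal R.
\end{equation}
Using \eqref{Eq.Ap} and $B\le\sqrt N\le N$, the remainder satisfies
\[
\|\mathcal R\|_1\le\sum_{p>p_0}2^p\|A_p\|_1\le4^{-p_0-1}(1-8\theta)^{-B}\le(1.84)^{-N}\le e^{-N/2}.
\]

To treat the middle term, let $X_1,\dots,X_N$ be independent. Each equals an erasure symbol $*$ with probability $3/4$ and has the sub-density $\gamma$ on $\R$. Let $\phi_p=A_p/\gamma^{\otimes p}$ on $(-\ell,\infty)^p$, and let $\phi_p=0$ if any argument is $*$. Put
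\[
U\triangleq\sum_{p=1}^{p_0}\binom Np^{-1}\sum_{\mathcal J\subseteq\idx N,\ |\mathcal J|=p}\phi_p(X_{\mathcal J}).
\]
Each $\phi_p$ has mean zero in each argument, so the terms for distinct sets $\mathcal J$ are orthogonal. From $\gamma\ge g/5$ and \eqref{Eq.Ap},
\[
\E[U^2]\le\sum_{p=1}^{p_0}t_p,\qquad t_p\triangleq(5\theta^2)^p\binom Np^{-1}\Big(\frac{B(B+1)\cdots(B+p-1)}{p!}\Big)^2.
\]
Here $t_1=5\theta^2B^2/N$. For $1\le p<p_0$ we have $N-p\ge N/2$ and $(B+p)^2\le2N+2p^2\le2N(p+1)$. Hence
\[
\frac{t_{p+1}}{t_p}=\frac{5\theta^2(B+p)^2}{(p+1)(N-p)}\le20\theta^2\le\frac12,
\]
and so $\E[U^2]\le10\theta^2B^2/N$.

Consider the Markov kernel that deletes the erasures from $(X_1,\dots,X_N)$, forgets the order, and adds an independent multiset of law $\Pi_{\fx}$. It maps the law of $(X_1,\dots,X_N)$ to $Q$. It maps that law weighted by $\phi_p(X_{\mathcal J})$ to $\Pi_{\fx}A_pG^{N-p}$. Thus \eqref{Eq.Split} reads
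\[
Q'=(1+\bar U)Q+\mathcal R,
\]
where $\bar U$ is the conditional expectation of $U$ given the output of the kernel. By Jensen's inequality, $\int\bar U^2dQ\le\E[U^2]$.

Let $Q''=\max\{1+\bar U,0\}\,Q$. For the densities we have $(\sqrt{Q''}-\sqrt Q)^2\le\bar U^2Q$ pointwise. Since $Q'\ge0$, we also have $(\sqrt{Q'}-\sqrt{Q''})^2\le|Q'-Q''|\le|\mathcal R|$. Therefore
\[
H^2(Q,Q')\le2\,\E[U^2]+2\|\mathcal R\|_1\le B^2/N+2e^{-N/2},
\]
which proves (b).\hfill$\square$

\section{Proof of Lemma~\ref{Lem.Part}; Partition of One Interval}\label{App.Part}
Let $z_k(\fx)=r^{-1}\sum_te^{\ii\omega_kx_t}$ and $\eta(\omega)=e^{-\Lambda+\kappa\sqrt\omega}$. Since $z_0=1$ and $z_{-k}=\overline{z_k}$, we need a partition on whose sets each $z_k$, $k\ge1$, has range of diameter at most $\eta(\omega_k)$. Put $\omega_*=(\Lambda+1)^2/\kappa^2$. The requirement is automatic for $\omega_k\ge\omega_*$, because $|z_k|\le1$ and $\eta(\omega_*)>2$.

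Let $0\le\Omega\le\omega_*$. Suppose that on some set, every $z_k$ with $0<\omega_k\le\omega_*$ has range of diameter at most $\eta(\Omega)$. Then only the frequencies $\omega_k\le\Omega$ need refinement. For $\eta'\le\eta$, a planar set of diameter at most $\eta$ lies in a square of side $\eta$, and so it splits into at most $(3\eta/\eta')^2$ sets of diameter at most $\eta'$. There are $O(\Lambda^2)$ frequencies to refine. The logarithm of the number of resulting pieces is therefore at most
\begin{align}
\sum_{0<\omega_k\le\Omega}\Big(2\kappa\big(\sqrt\Omega-\sqrt{\omega_k}\big)+2\ln3\Big)&\le\frac{\ell'}{2\pi}\int_0^\Omega2\kappa\big(\sqrt\Omega-\sqrt\omega\big)\,d\omega+O(\Lambda^2)\nonumber\\
&=\frac{\ell'\kappa\,\Omega^{3/2}}{3\pi}+O(\Lambda^2),\label{Eq.Refine}
\end{align}
where we used that the integrand is decreasing.

For $\Omega=\omega_*$, the whole cube satisfies the supposition, and \eqref{Eq.Refine} gives \eqref{Eq.PartA}.

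For $\Omega\le\Lambda^2/\kappa^2$, first cut each coordinate into intervals of length at most $\eta(\Omega)/\omega_*$. This produces at most $\big((1+\ell\omega_*)e^{\Lambda-\kappa\sqrt\Omega}\big)^r$ boxes. Each box satisfies the supposition, because $|z_k(\fx)-z_k(\fx')|\le\omega_k\max_t|x_t-x_t'|$. Applying \eqref{Eq.Refine} to every box gives \eqref{Eq.PartB}.\hfill$\square$

\end{document}
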